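# A Short Proof of the Boosting Rate of the Q-loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Nock & Williamson (2019), hereafter NW, prove that top-down decision tree induction with their Q-loss is a boosting algorithm (their Theorem 10). We give a self-contained proof that uses one derivative and the inequality $ab\le (a+b)^2/4$. It needs no case analysis, no Taylor expansion and no smallness condition on the weak learner's advantage, and it halves the exponent of the bound. We also treat trees with pure leaves and, for completeness, NW's two rates for RatBoost. The results of NW are quoted in the form in which their Supplementary Material proves them, and "(NW $n$)" denotes equation $n$ of that document.

## 1 Table of contents

- Section 2: Definitions and statements
- Section 3: Proof of Theorem A (decision trees, the main result)
- Section 4: Proof of Theorem B (pure leaves)
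- Section 5: Proof of Theorem C (RatBoost, lossless or quantized)

Section 3 does not depend on Sections 4 and 5.

## 2 Definitions and statements

### 2.1 Decision trees

Fix $\varrho>0$ and $\varepsilon\in(0,1/2)$, and let $\mathrm{err}(x)\doteq\min\{x,1-x\}$. The pointwise Bayes risk of the Q-loss is

$$
\underline L(x)\doteq\varrho\cdot\left(\log\frac{\mathrm{err}(x)}{\varepsilon}+1-2\,\mathrm{err}(x)\right),\qquad x\in(0,1).
$$

It is symmetric about $1/2$. Its derivative is $\varrho(1/x-2)$ for $x\le 1/2$ and $\varrho(2-1/(1-x))$ for $x\ge1/2$. So it is twice continuously differentiable, with

$$
-\underline L''(x)=\frac{\varrho}{\mathrm{err}(x)^2}\ \ge\ \frac{\varrho}{x^2}. \tag{1}
$$

On $[\varepsilon,1-\varepsilon]$ we have $0<\underline L\le\underline L(1/2)=\varrho B$, where $B\doteq\log\frac1{2\varepsilon}$.

We are given a sample $\mathcal S$ with labels $y\in\{-1,1\}$ and weights summing to one. For a leaf $\lambda$ of a tree $H$, let $\omega(\lambda)$ be the weight of the examples reaching it and $q(\lambda)$ the weighted proportion of positive examples among them. The risk of $H$ is

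$$
\underline L(H)\doteq\sum_\lambda\omega(\lambda)\,\underline L(q(\lambda)).
$$

As in NW, proportions at leaves are assumed to lie in $[\varepsilon,1-\varepsilon]$. Theorem B will also admit the *pure* values $0$ and $1$.

Consider a $\{0,1\}$-valued test $g$ at leaf $\lambda$, and condition all probabilities on reaching $\lambda$. For $\gamma\in(0,1]$, call $g$ **$\gamma$-weak** if

$$
\big|\Pr[g=1\mid y=1]-\Pr[g=1\mid y=-1]\big|\ge\gamma .
$$

Equivalently, $g$ or $1-g$ has error at most $(1-\gamma)/2$ once the two classes are given equal weight. Put $q\doteq q(\lambda)$, $\tau\doteq\Pr[g=1]\in(0,1)$ and $q_b\doteq\Pr[y=1\mid g=b]$. Let $c$ be the covariance of $g$ with the indicator of $y=1$. Conditioning on either variable gives

$$
c=\tau(1-\tau)(q_1-q_0)=q(1-q)\big(\Pr[g=1\mid y=1]-\Pr[g=1\mid y=-1]\big).
$$

Since $q=(1-\tau)q_0+\tau q_1$, a $\gamma$-weak test satisfies

$$
q_0=q-\frac{c}{1-\tau},\qquad q_1=q+\frac c\tau,\qquad |c|\ge\gamma q(1-q). \tag{2}
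$$

This is the form of the weak hypothesis assumption of Kearns & Mansour (1996) used in (NW 45), where $\delta=q_1-q_0$.

Top-down induction starts from the single leaf $H_0$, whose risk is $L_0\doteq\underline L(q(\mathcal S))$. It obtains $H_k$ by splitting one of the $k$ leaves of $H_{k-1}$. We assume:

**(W)** At each iteration, a heaviest leaf admits a $\gamma$-weak test, and the split performed lowers the risk at least as much as this test would.

This covers both splitting a heaviest leaf with a weak hypothesis and greedily choosing the best leaf and test.

**Theorem A.** *Under (W), for every $t\ge0$,*

$$
\underline L(H_t)\le L_0-\frac{\varrho\gamma^2}{2}\log(t+1). \tag{3}
$$

*Consequently, for any $\xi\in(0,1]$, we have $\underline L(H_t)\le\xi L_0$ as soon as*

$$
t\ge\left(\frac1\xi\right)^{\frac{2L_0}{\varrho\gamma^2}},\qquad\text{and in particular as soon as}\qquad t\ge\left(\frac1\xi\right)^{\frac{2}{\gamma^2}\log\frac1{2\varepsilon}}. \tag{4}
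$$

NW's exponent is $4L_0/\gamma^2$ (NW 84), which is $2\varrho$ times the first exponent in (4). Section 3.1 compares the constants in detail.

NW also propose to leave pure leaves out of the risk. This amounts to setting $\underline L(0)=\underline L(1)\doteq0$, and the next theorem justifies it.

**Theorem B.** *Adopt this convention, let $\varepsilon\le1/4$, and require only the impure leaves to have proportions in $[\varepsilon,1-\varepsilon]$. Assume (W) for a heaviest impure leaf, and leave the tree unchanged once all its leaves are pure. Then, for any $\xi\in(0,1]$, we have $\underline L(H_t)\le\xi L_0$ as soon as $t\ge(1/\xi)^{4B/\gamma^2}$.*

For $m$ equally weighted examples, the requirement on proportions is automatic when $\varepsilon\le 1/m$.

### 2.2 Linear combinations

The convex surrogate of the Q-loss is

$$
F(z)\doteq\max\{0,-z\}-\varrho\log\left(2\varepsilon+\frac{\varepsilon|z|}{\varrho}\right).
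$$

Let $\mathbb E_i$ denote the average over the examples $(\boldsymbol x_i,y_i)$. RatBoost starts from $f_0\doteq0$. At iteration $t$ it receives a hypothesis $h_t$ with $|h_t|\le M$. The exact weights and edge are

$$
w_{ti}\doteq-F'(y_if_{t-1}(\boldsymbol x_i)),\qquad \eta_t\doteq\mathbb E_i[w_{ti}y_ih_t(\boldsymbol x_i)].
$$

Let $\tilde\eta_t$ be the edge computed from the stored, possibly quantized, weights. The update is $f_t\doteq f_{t-1}+a_t\tilde\eta_th_t$.

**Theorem C.** *Let $0\le\pi<\zeta$. Suppose that at each iteration $\eta_t=r_t\tilde\eta_t$ with $|r_t|\ge\zeta$, and that $a_t\in\frac{2\varrho}{M^2}[r_t-\pi,r_t+\pi]$. Then, for any $z^*\ge 0$, we have $\mathbb E_i[F(y_if_T(\boldsymbol x_i))]\le F(z^*)$ as soon as*

$$
\sum_{t=1}^T\tilde\eta_t^2\ge\frac{F(0)-F(z^*)}{(\zeta^2-\pi^2)\varrho}\cdot M^2 .
$$

The lossless case $r_t=\zeta=1$ is NW's Theorem 7. The quantization condition $|\tilde\eta_t-\eta_t|\le(1-\zeta)|\tilde\eta_t|$ gives $r_t\ge\zeta$, and hence their Theorem 8.

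## 3 Proof of Theorem A

### 3.1 Comments on the constants

Two details matter when comparing (4) with NW. Both can be checked on the following example. The classes are balanced, and the features are conditionally independent copies of the label, each flipped with probability $(1-\gamma)/2>0$. Every unused feature is then $\gamma$-weak at every leaf, and no leaf is pure.

- **The scale $\varrho$.** NW bound the gain of a split by $\gamma^2/2$, without the factor $\varrho$. In the example, the first split gains $\varrho(-\log(1-\gamma)-\gamma)=\varrho(\gamma^2/2+O(\gamma^3))$. So their bound presupposes $\varrho\ge1$, and in that range our exponent is at most half of theirs. The same computation shows that the constant in Lemma 1 below is optimal.

- **The factor $B$.** Substituting $L_0\le\varrho B$ in (NW 84) gives the exponent $4\varrho B/\gamma^2$, and this is how (NW 85) must be read. With $B$ in the denominator, $t=2$ would suffice for $\xi=1/2$ when $\varepsilon$ is small. In the example, however, $\underline L(H_2)/L_0\to1$ as $\varepsilon\to0$.

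### 3.2 Detailed proof

Splitting leaf $\lambda$ lowers the risk by $\omega(\lambda)\Delta$, where

$$
\Delta\doteq\underline L(q)-(1-\tau)\underline L(q_0)-\tau\underline L(q_1).
$$

**Lemma 1.** *Every $\gamma$-weak test has $\Delta\ge\varrho\gamma^2/2$.*

**Proof.** Exchanging the two classes if needed, assume $q\le1/2$. Replacing $g$ by $1-g$ if needed, assume $c>0$. We move the two children apart continuously. For $s\in[0,c]$, let

$$
u\doteq q-\frac{s}{1-\tau},\qquad v\doteq q+\frac s\tau,\qquad G(s)\doteq\underline L(q)-(1-\tau)\underline L(u)-\tau\underline L(v).
$$

By (2), we have $q_0\le u\le v\le q_1$, $G(0)=0$ and $G(c)=\Delta$. By (1),

$$
G'(s)=\underline L'(u)-\underline L'(v)\ \ge\ \int_u^v\frac{\varrho\,\mathrm dx}{x^2}=\frac{\varrho\,(v-u)}{uv}=\frac{\varrho\, s}{(1-\tau)u\cdot\tau v}\ \ge\ \frac{4\varrho s}{q^2}. \tag{5}
$$

The last step holds because the positive numbers $(1-\tau)u$ and $\tau v$ sum to $q$. Integrating over $[0,c]$ and using (2),

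$$
\Delta\ge\frac{2\varrho c^2}{q^2}\ge2\varrho\gamma^2(1-q)^2\ge\frac{\varrho\gamma^2}{2}.\qquad\blacksquare
$$

A heaviest leaf of $H_{k-1}$ has weight at least $1/k$. By (W) and Lemma 1, iteration $k$ therefore lowers the risk by at least $\varrho\gamma^2/(2k)$. Since $\sum_{k\le t}1/k\ge\log(t+1)$, we obtain (3).

Under the first condition in (4), inequality (3) gives

$$
\underline L(H_t)\le L_0\,(1+\log\xi)\le\xi L_0 .
$$

The second condition implies the first because $L_0\le\varrho B$. Theorem A is proved. $\blacksquare$

**Remark (earlier proofs).** The reduction to a single split at a heavy leaf is due to Kearns & Mansour (1996). The statement of Lemma 1, up to the factor $\varrho$, is due to NW. Our contribution is its proof.

NW's argument is the only earlier one we know for the Q-loss. It confines a minimizing $\tau$ to $[0.4,0.6]$ through four subcases, assuming $\gamma\le1/25$. It then bounds $\Delta$ by a cubic Taylor polynomial, using the signs of all higher derivatives and a lemma of Kearns & Mansour. Finally, it estimates this polynomial in two further cases. Display (5) replaces all of these steps and treats every $\tau$ at once. Adding up the gains directly also removes their multiplicative recurrence.

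Short bounds on the gain of a split are known from strong concavity (Choromanska et al., 2016; Blanc et al., 2020; Bourel, 2026). Mansour et al. (2022) also combine a uniform curvature bound with a harmonic sum, for Bayes risks that are finite at $0$ and $1$. For the Q-loss, the uniform bound $-\underline L''\ge4\varrho$ yields only $\Delta\ge8\varrho\gamma^2q^2(1-q)^2$. This vanishes at unbalanced leaves, so it does not give Lemma 1. The analyses of Nock & Henecka (2020) and Bressan et al. (2024) concern other, bounded criteria.

**Remark (origin of the computation).** If $\underline L$ is replaced by $\log$, then $G(c)$ is the Kullback–Leibler divergence between the Bernoulli laws with parameters $\tau$ and $\tau+c/q$. In that case (5) is the textbook proof of Pinsker's inequality by differentiation (Cover & Thomas, 2006, Lemma 11.6.1). Our observation is that (1) lets this computation run unchanged for the Q-loss, with the minority class as reference. The general connection between drops in Bayes risk, divergences and Pinsker inequalities is developed by Reid & Williamson (2011).

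## 4 Proof of Theorem B

**Lemma 2.** *In the setting of Theorem B, every $\gamma$-weak test at an impure leaf has $\Delta\ge\varrho\gamma^2/4$.*

**Proof.** As before, assume $q\le1/2$ and $c>0$, so that $q_0<q<q_1$. Let

$$
\phi(x)\doteq\varrho\left(\log\frac x\varepsilon+1-2x\right),\qquad x>0 .
$$

Then $\phi=\underline L$ on $(0,1/2]$. On $[1/2,1)$ we have $(\phi-\underline L)'(x)=\varrho\big(\frac1{x(1-x)}-4\big)\ge0$, so $\phi\ge\underline L$ there. (NW also use this inequality.) Finally, $\phi(1)>0=\underline L(1)$ because $\varepsilon\le1/4$.

Suppose first that $q_0>0$. Replacing $\underline L$ by $\phi$ can then only decrease $\Delta$. Since $-\phi''(x)=\varrho/x^2$, the computation (5) applies to $\phi$ and gives $\Delta\ge\varrho\gamma^2/2$.

Suppose now that $q_0=0$. Then (2) gives $q_1=q/\tau$ and $1-\tau\ge\gamma(1-q)$. Therefore

$$
\frac\Delta\varrho\ge\frac{\phi(q)-\tau\phi(q/\tau)}{\varrho}=(1-\tau)\log\frac q\varepsilon+\int_\tau^1\log\frac1x\,\mathrm dx .
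$$

We apply $\log(1/x)\ge1-x$ to both terms. The first is at least

$$
\frac\gamma2\left(1-\frac\varepsilon q\right)\ge\gamma^2(q-\varepsilon),
$$

and the second is at least

$$
\frac{(1-\tau)^2}{2}\ge\frac{\gamma^2(1-q)^2}{2}\ge\gamma^2\left(\frac12-q\right).
$$

Their sum is at least $\gamma^2(1/2-\varepsilon)\ge\gamma^2/4$. $\blacksquare$

Since $\underline L\le\varrho B$, the impure leaves of $H_{k-1}$ have total weight at least $\underline L(H_{k-1})/(\varrho B)$. A heaviest one carries at least a fraction $1/k$ of this weight. By Lemma 2,

$$
0\le\underline L(H_k)\le\left(1-\frac{\gamma^2}{4Bk}\right)\underline L(H_{k-1})\le e^{-\gamma^2/(4Bk)}\,\underline L(H_{k-1}).
$$

This also holds when all leaves are pure, since both risks are then zero. Hence $\underline L(H_t)\le(t+1)^{-\gamma^2/(4B)}L_0$, which proves Theorem B. $\blacksquare$

## 5 Proof of Theorem C

Differentiating gives

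$$
-F'(z)=\frac{\varrho+\max\{0,-z\}}{2\varrho+|z|},\qquad F''(z)=\frac{\varrho}{(2\varrho+|z|)^2}\le\frac1{4\varrho}.
$$

So $F(z+d)\le F(z)+dF'(z)+d^2/(8\varrho)$ for all real $z$ and $d$. Let $R_t\doteq\mathbb E_i[F(y_if_t(\boldsymbol x_i))]$, and write $a_t=2\varrho b_t/M^2$ with $|b_t-r_t|\le\pi$. Taking $z=y_if_{t-1}(\boldsymbol x_i)$ and $d=a_t\tilde\eta_ty_ih_t(\boldsymbol x_i)$, and averaging over $i$, we get

$$
R_{t-1}-R_t\ \ge\ a_t\tilde\eta_t\eta_t-\frac{a_t^2\tilde\eta_t^2M^2}{8\varrho}=\frac{\varrho\tilde\eta_t^2}{M^2}\left(2b_tr_t-\frac{b_t^2}2\right).
$$

The last factor is at least $r_t^2-(b_t-r_t)^2\ge\zeta^2-\pi^2$. Summing over $t$ and using $R_0=F(0)$ proves Theorem C. $\blacksquare$

**Remark.** This is the standard descent argument for smooth functions. NW's proofs of their Theorems 7 and 8 rest on the same bound on $F''$. We have only merged and shortened them, and claim no new idea in this section.
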